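# Beyond the parametric rate in triangular panel data models with jumps in the error densities: A sharp lower bound and a Boundary Control Function estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

In a triangular panel data model with individual effects and a nonlinear reduced form, the orthogonal control function estimator of Avila Márquez (2025) converges at rate $\sqrt N$. That paper assumes compactly supported errors and simulates uniform ones. We determine how far the rate can be improved when the number of periods is fixed, the regressor is endogenous, and the underlying errors are independent of each other and of the exogenous variables and individual effects.

If the error densities have bounded variation, no estimator converges uniformly faster than $\sqrt{N\log N}$, even with a known reduced form. Suppose also that each density has a Lipschitz square root on its supporting interval. If either density vanishes at an endpoint, $\sqrt N$ cannot be improved. If neither does, and the reduced form can be learned uniformly at a polynomial rate, we attain $\sqrt{N\log N}$ without knowing the densities. For an $s$-Hölder reduced form of $d$ variables and a design density bounded above and below, we then find the exact local minimax variance. It is proportional to $2+d/s$, so the first stage has a first-order cost at every finite smoothness. With the same errors, no covariates and a reduced form known up to scale, consistent estimation is possible even when the concentration parameter stays bounded.

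## 1 Introduction

Learned instruments recover identifying variation that a linear first stage misses. Avila Márquez (2025), AM below, develops this idea for the model

$$y_{it}=x_{it}\beta_1+\tilde x_{it}'\beta_2+\alpha_{i,y}+\rho u_{it}+\omega_{it},\tag{1}$$

$$x_{it}=g(\tilde x_{it},z_{it})+\alpha_{i,x}+u_{it},\qquad i\le N,\quad t\le T,\tag{2}$$

with $g$ unknown. The Orthogonal Super Learner Control Function (SLCF) estimator proposed there is asymptotically as precise as the infeasible IV estimator that uses the true $g$. It is natural to ask whether any estimator can do better.

An example is the Monte Carlo design of AM, where $T=2$ and both errors are uniform. Differencing turns a uniform density into a triangular one, whose Fisher information diverges logarithmically at the ends of the support. Observations near those ends are very informative. To use them, however, one must compute residuals, and the error in the learned $g$ blurs their position.

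This paper makes four contributions, under the independence and design conditions of Section 3.

First, individual effects cap the rate at $\sqrt{N\log N}$ for all compactly supported error densities of bounded variation. Among densities with a Lipschitz square root on their support, any improvement on $\sqrt N$ requires both densities to jump at both endpoints (Theorem 1).

Second, when they do jump, we bound the local minimax variance of $\beta_1$ over an $s$-Hölder neighbourhood from below by

$$\Big(2+\frac ds\Big)\,\frac{\kappa_\omega^{-1}+\rho^2\kappa_u^{-1}}{2T\,\sigma_u^2\,\pi_o\,N\log N}.\tag{3}$$

Here each $\kappa$ is the product of the endpoint values of a density, and $\pi_o$ is the concentration parameter per individual defined by AM (Theorem 2).

Third, we construct estimators that converge at rate $\sqrt{N\log N}$ with unknown densities and a generic polynomially accurate learner (Theorem 3). When the design density is bounded above and below, they come arbitrarily close to (3), so the bound is exact (Corollary 1).

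Fourth, for these errors, with no covariates and a first stage of known shape and size $O(N^{-1/2})$, consistent estimation is possible exactly when $N\pi_o\log N\to\infty$ (Proposition 1).

In contrast, the available efficiency theory for instrumental variables is a root-$N$ theory. It rests on conditional moments (Chamberlain, 1987) or on non-normal errors with finite Fisher information (Hansen, McDonald and Newey, 2010; Cattaneo, Crump and Jansson, 2012). Recent work on machine learning in IV models, in panels (Baiardi et al., 2026) and under weak identification (Meng, 2026), also uses moment conditions. To our knowledge, neither the faster rate in this model nor the bound (3) has appeared before.

Section 3 states the assumptions and Section 4 the lower bounds. Section 5 defines the estimator, Section 6 gives its properties, and Section 7 compares it with the Orthogonal SLCF estimator. Section 8 concludes. Proofs are in the Appendix.

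## 2 Other related literature

The rate $\sqrt{N\log N}$ is classical for parametric location models whose density vanishes linearly at an endpoint (Woodroofe, 1972; Smith, 1985). Without individual effects, a jump gives rate $N$ in parametric regression (Chernozhukov and Hong, 2004). Reiß and Selk (2017) treat linear functionals of a nonparametric boundary. A variance that depends on smoothness through a logarithm also arises in Wicksell's problem (Gili, Jongbloed and van der Vaart, 2024). Our first bound uses the reduction to uniform densities of Bobkov, Chistyakov and Götze (2014).

The paper is also related to lower bounds for black-box learners (Balakrishnan, Kennedy and Wasserman, 2023; Gu et al., 2026). There the learner's error contributes a remainder, which is negligible once the learner is accurate enough. Here its exponent enters the leading variance.

Finally, setting several derivatives of a moment function to zero is the higher-order orthogonality of Mackey, Syrgkanis and Zadik (2018). Jin, Mackey and Syrgkanis (2025) estimate such moment functions from residuals when the noise is independent of the covariates, and their error bounds retain a root-$N$ term. We adapt their idea to scores that become singular as $N$ grows.

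## 3 The Setup

The number of periods $T\ge2$ is fixed. Let $w_{it}=(\tilde x_{it}',z_{it}')'\in[0,1]^d$. Dropping the index $t$ stacks the periods, and $X_i=[x_i,\tilde X_i]$. The within transformation is $M=I-\iota\iota'/T$, where $\iota$ is a vector of ones.

**Assumption 1.** Individuals are i.i.d. and satisfy (1)–(2). The $2T$ errors are mutually independent and independent of $(w_i,\alpha_{i,x},\alpha_{i,y})$. The errors $u_{it}$ and $\omega_{it}$ have densities $f_u$ and $f_\omega$, each with mean zero, compact support and bounded variation. The individual effects lie in $[-1,1]$, and their law given $w_i$ is unrestricted.

Assumption 1 strengthens the mean independence conditions of AM to independence. Lower bounds under it also apply to any larger model, while our estimator relies on it.

**Assumption 2.** Each $w_{it}$ has a bounded density, and $P(w_{it}=w_{it'})=0$ for $t\ne t'$. At the reference point $(\beta_o,\rho_o,g_o)$, the function $g_o$ is bounded, $\rho_o\ne0$, and $Q=E[Z_i'MZ_i]$ is nonsingular, where $Z_i=[g_o(w_i),\tilde X_i]$.

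Thus the regressor is endogenous and the nonlinear instrument is relevant. The concentration parameter of AM satisfies $\sigma_u^2\pi_o=1/(Q^{-1})_{11}$, with $\sigma_u^2=\mathrm{Var}(u_{it})$.

**Assumption 3.** For $\nu\in\{u,\omega\}$, the support of $f_\nu$ is a closed interval on which $\sqrt{f_\nu}$ is Lipschitz.

Let $\kappa_\nu$ be the product of the values of $f_\nu$ at the two endpoints. It is positive for uniform and doubly truncated normal errors. When $\kappa_u\kappa_\omega>0$, define

$$S=\kappa_\omega^{-1}+\rho_o^2\kappa_u^{-1},\qquad \Sigma=\frac{S}{2T}\,Q^{-1}.$$

Fix $f_u$, $f_\omega$ and the law of $w_i$. For a set of functions $\mathcal G$, let $\mathcal P_N(\mathcal G)$ contain the laws satisfying Assumption 1 with $g\in\mathcal G$ and $|\beta-\beta_o|+|\rho-\rho_o|\le1/\log N$. We use two neighbourhoods:

$$\mathcal B_N(a)=\{g:\|g-g_o\|_\infty\le N^{-a}\},\qquad \mathcal H_N(s)=\{g:\|g-g_o\|_{C^s}\le1/\log N\}.$$

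The first, with $0<a<1/2$, describes what is known after a black-box learner has reported $g_o$. The second, with $s>0$, is a Hölder neighbourhood. Whenever we use it we assume $g_o\in C^s$.

## 4 Lower bounds

The infima below are over all estimators, including those that know $f_u$, $f_\omega$ and the law of $w_i$.

**Theorem 1 (Limits on the rate).** Let Assumptions 1 and 2 hold.

i) There is $c>0$ such that, for all large $N$,

$$\inf_{\hat\beta_1}\ \sup_{P\in\mathcal P_N(\{g_o\})}P\big(|\hat\beta_1-\beta_1|\ge c(N\log N)^{-1/2}\big)\ge\tfrac14 .$$

ii) If Assumption 3 also holds and $\kappa_u\kappa_\omega=0$, the same is true with $cN^{-1/2}$ in place of $c(N\log N)^{-1/2}$, over $\mathcal P_N(\{\lambda g_o:|\lambda-1|\le N^{-1/2}\})$.

In case ii), the rate obtained by AM is optimal. The next theorem covers the remaining case. Define the truncated minimax risk

$$\mathcal R_{N,K}(\mathcal G)=\inf_{\hat\beta_1}\ \sup_{P\in\mathcal P_N(\mathcal G)}E_P\min\{N\log N\,(\hat\beta_1-\beta_1)^2,\ K\}.$$

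**Theorem 2 (Efficiency bound).** Let Assumptions 1–3 hold with $\kappa_u\kappa_\omega>0$. Let $\mathcal G_N=\mathcal B_N(a)$, or let $\mathcal G_N=\mathcal H_N(s)$ and $a=s/(2s+d)$. Then

$$\lim_{K\to\infty}\liminf_{N\to\infty}\mathcal R_{N,K}(\mathcal G_N)\ \ge\ \Sigma_{11}/a .$$

The proofs are in Subsections 9.3 and 9.4. The idea of the second is as follows. Individuals whose differenced errors are farther than $\delta$ from the boundary carry information proportional to $N\log(1/\delta)$. Only about $N\delta^2$ individuals are closer. A Hölder function has about $\delta^{-d/s}$ free components of height $\delta$. Once $\delta^{-d/s}$ exceeds $N\delta^2$, these components can absorb the information in the closest individuals one by one. This happens at $\delta=N^{-s/(2s+d)}$.

**Remark 1.** AM requires $\alpha_{i,x}$ to be a function of $\alpha_{i,y}$. The bounds survive this restriction. Round both effects to a fine grid and record the first in further digits of the second. For each $N$, this changes the law of the sample by an arbitrarily small amount in total variation.

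## 5 Boundary Control Function estimation

For a pair of periods $t<t'$ write $\Delta v=v_{t'}-v_t$, and let $\sum_\Delta$ run over all such pairs. For a matrix, $\Delta$ gives the difference of two rows, written as a column. Note that $v'M\tilde v=T^{-1}\sum_\Delta\Delta v\,\Delta\tilde v$.

Set aside four groups $S_1,\dots,S_4$ of $n=\lfloor N/\log N\rfloor$ individuals each, and call the rest $S_0$. A learner fitted on $S_1$ returns predictions $\hat g(w_i)\in\mathbb R^T$. Put $\xi_i=g(w_i)-\hat g(w_i)$ and $\bar\xi_i=|M\xi_i|$.

**Assumption 4.** For a given $a\in(0,1/2)$, with probability tending to one over $S_1$, a new individual satisfies

$$\bar\xi_i\le C,\qquad E\bar\xi_i^2\le N^{-2a},\qquad E[\bar\xi_i1\{\bar\xi_i>N^{-a}\}]\le N^{-1/2}/\log N .$$

A uniform error of at most $N^{-a}$ is sufficient. So is a bounded error with $E\bar\xi_i^2\le N^{-1/2-a}/\log N$. Hence any bounded learner that beats the usual $N^{-1/4}$ rate by a power of $N$ qualifies for some $a>0$.

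Choose $a_1\in(0,a)$ and an odd integer $J\ge1/(a-a_1)$. Put $r=N^{-a}$ and $\delta=N^{-a_1}$.

**First Step.** Let $\hat Z_i=[\hat g(w_i),\tilde X_i]$ and $\hat u_i=x_i-\hat g(w_i)$. Compute the estimator of AM on $S_2$:

$$\tilde\beta=\Big(\sum\hat Z_i'MX_i\Big)^{-1}\sum\hat Z_i'My_i,\qquad \tilde\rho=\frac{\sum\hat u_i'M(y_i-X_i\tilde\beta)}{\sum\hat u_i'M\hat u_i}.$$

Set $\hat\omega_i=y_i-X_i\tilde\beta-\tilde\rho\hat u_i$.

**Second Step.** Build a score $\Psi_u$ from the residuals $\hat e_i=\hat u_{i2}-\hat u_{i1}$, and a score $\Psi_\omega$ from $\hat e_i=\hat\omega_{i2}-\hat\omega_{i1}$, as follows.

Let $\hat L$ be the $\lceil nr\delta\rceil$-th largest $|\hat e_i|$ in $S_3$. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For $v\ge0$ and $G=\hat L-v$, define

$$\psi_1(v)=1\{G>0\}\,\frac{\chi(2G/\hat L)\{1-\chi(G/\delta)\}}{G},\qquad \psi_j(v)=\frac{(v-\hat L)^{j-2}}{(j-2)!\,\delta^{j-1}}\,\chi(G/\delta)$$

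for $j=3,5,\dots,J$. Extend these as odd functions. Set $\Psi=\sum_jc_j\psi_j$, where the coefficients solve the linear system

$$\frac1n\sum_{i\in S_4}\Psi^{(l)}(\hat e_i)=1\{l=1\},\qquad l=1,3,\dots,J.\tag{4}$$

The function $\psi_1$ is a trimmed likelihood score. The other terms make the mean of $\Psi$ almost exactly linear in a small shift of its argument.

**Third Step.** For $i\in S_0$ let

$$U_i=\frac1T\sum_\Delta\Delta\hat Z_i\,\{\Psi_\omega(\Delta\hat\omega_i)+\tilde\rho\,\Psi_u(\Delta\hat u_i)\}.$$

With $\bar U$ and $\hat Q$ the averages of $U_i$ and $\hat Z_i'MX_i$ over $S_0$, the Boundary Control Function (BCF) estimator is

$$\hat\beta=\tilde\beta+\hat Q^{-1}\bar U .$$

If any step is undefined, set $\hat\beta=0$. Replacing both scores by the identity gives the IV estimator of AM on $S_0$.

## 6 Large sample properties of the BCF estimator

**Theorem 3 (Asymptotic normality).** Let Assumptions 1–3 hold with $\kappa_u\kappa_\omega>0$. Along any sequence of laws with $(\beta,\rho)\to(\beta_o,\rho_o)$ and $\|g-g_o\|_\infty\to0$ that satisfies Assumption 4,

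$$\sqrt{N\log N}\,(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Sigma/a_1).$$

Moreover, $\hat V=|S_0|^{-2}\hat Q^{-1}\big(\sum_{S_0}U_iU_i'\big)(\hat Q^{-1})'$ satisfies $(N\log N)\hat V\xrightarrow{p}\Sigma/a_1$.

**Corollary 1 (Exact minimax risk).** Let the conditions of Theorem 2 hold. In the Hölder case, suppose also that $(w_{i1},w_{i2})$ has a density bounded above and away from zero on $[0,1]^{2d}$. Then

$$\lim_{K\to\infty}\liminf_{N\to\infty}\mathcal R_{N,K}(\mathcal G_N)=\lim_{K\to\infty}\limsup_{N\to\infty}\mathcal R_{N,K}(\mathcal G_N)=\Sigma_{11}/a .$$

The proofs are in Subsections 9.6 and 9.7. In the black-box neighbourhood, improving the learner from $N^{-0.3}$ to $N^{-0.4}$ lowers the optimal variance by a quarter, although both rates are faster than $N^{-1/4}$.

### 6.1 Weak instruments

**Proposition 1 (Consistency threshold).** Let Assumptions 1 and 3 hold with $\kappa_u\kappa_\omega>0$. Suppose there are no covariates and $g=c_N\phi$, where $\phi$ is known and bounded, $E|M\phi(w_i)|^2>0$, and $0<c_N=O(N^{-1/2})$. Let $\pi_o=c_N^2E|M\phi(w_i)|^2/\sigma_u^2$. An estimator of $\beta_1$ that is consistent uniformly over $|\beta_1|,|\rho|\le1$ exists if and only if

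$$N\pi_o\log N\to\infty .$$

The estimator need not know $c_N$, $f_u$ or $f_\omega$.

The proof is in Subsection 9.8. The condition holds when $N\pi_o$ is a positive constant, the setting in which Staiger and Stock (1997) show that 2SLS and LIML are inconsistent. It even allows $N\pi_o\to0$.

## 7 Comparison with the Orthogonal SLCF estimator

Under Assumption 1, the within Orthogonal SLCF estimator and the infeasible IV estimator both have asymptotic variance $(\sigma_\omega^2+\rho_o^2\sigma_u^2)Q^{-1}/N$. For uniform errors $\kappa_\nu^{-1}=12\sigma_\nu^2$. The ratio of the BCF asymptotic variance to theirs is therefore

$$\frac{6}{T\,a_1\log N}\longrightarrow0 .$$

**Example (the Monte Carlo design of AM).** This design satisfies Assumptions 1–3 after rescaling $w_{it}$, with $T=d=2$, $\kappa_u=1/16$, $\kappa_\omega=1/4$ and Lipschitz $g_o$. Its design density is not bounded below, but Subsection 9.7 gives a learner that satisfies Assumption 4. Hence, in that design, the Orthogonal SLCF estimator and its oracle benchmark have asymptotic efficiency zero relative to a feasible estimator.

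The gain is logarithmic. At the simulated size $N=2500$ the ratio is about $0.38/a_1$, and we make no claim of a finite-sample improvement there.

## 8 Conclusions

Under Assumptions 1–3 and with a polynomially accurate learner, the parametric rate can be improved exactly when both error densities jump at both endpoints. The best rate is then $\sqrt{N\log N}$. In the settings of Corollary 1, the best variance is inversely proportional to the exponent at which the reduced form can be learned. Our estimator presumes that the jumps are present and is tuned to a lower bound on that exponent. We have not studied data-driven tuning.

## 9 Appendix

### 9.1 Notation

Constants $C$ do not depend on $N$ and may change from line to line. The norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of order $s-\lceil s\rceil+1$, of the highest ones.

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It is jointly convex and subadditive over products, and total variation distance is at most $H$. Put $b_N=(N\log N)^{-1/2}$ and $\Lambda(x)=x\log(\mathrm e+1/x)$. The function $\Lambda$ is increasing and concave, and $N\Lambda(cb_N^2)\to c$ for each $c>0$.

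With $\gamma=\beta_1+\rho$ and $\alpha_i^*=\alpha_{i,y}-\rho\alpha_{i,x}$, the model reads

$$x_i=g(w_i)+e_i^u,\qquad y_i-\gamma x_i=\tilde X_i\beta_2-\rho g(w_i)+e_i^\omega,\tag{5}$$

where $e_i^u=u_i+\alpha_{i,x}\iota$ and $e_i^\omega=\omega_i+\alpha_i^*\iota$.

Fix a density $\varphi$ supported in $\{|v|\le1/(2+|\rho_o|)\}$ whose square root is Lipschitz on $\mathbb R$. In all lower bounds we hold $\gamma$ fixed and draw $\alpha_{i,x}$ and $\alpha_i^*$ from $\varphi$, independently of each other and of $w_i$. Then $w_i,e_i^u,e_i^\omega$ are independent, and their laws do not depend on the parameters.

### 9.2 Two lemmas on the error distribution

Let $f$ be $f_u$ or $f_\omega$, and let $q$ be the density of the corresponding vector $e$.

**Lemma 1.** Under Assumption 1, $H^2(q,q(\cdot-h))\le C\Lambda(|h|^2)$ for all $h\in\mathbb R^T$.

*Proof.* By the triangle inequality and symmetry, it suffices to shift the first coordinate by a scalar $h>0$.

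Consider first the sum of two independent uniform variables with lengths $A\le B$. Its density is a translate of $\min\{v,A,A+B-v\}_+/(AB)$. If $h\le A$, the squared Hellinger distance to its shift is at most

$$\frac C{AB}\Big(h^2+\int_h^{2A}\frac{h^2}v\,dv\Big)\le C\Lambda\Big(\frac{h^2}{AB}\Big).$$

If $h>A$, it is at most the $L_1$ distance, hence at most $2h/B\le2h^2/(AB)$. So the bound $C\Lambda(h^2/AB)$ always holds.

Every density of bounded variation is a mixture of uniform densities on intervals whose random length $L$ has $2E[1/L]$ equal to its total variation (Bobkov, Chistyakov and Götze, 2014, Lemma 4.3 of the arXiv version). Apply this to the individual effect and to the $T$ errors, and condition on the intervals, with lengths $L_0,\dots,L_T$.

Given $e_2,\dots,e_T$, the effect is uniform on an interval of some length $L^*$. The density of $(e_2,\dots,e_T)$ is $L^*/(L_0L_2\cdots L_T)$. Its support is a box swept along the diagonal, of volume $L_2\cdots L_T(1+L_0\sum_{t\ge2}1/L_t)$. Hence the conditional mean of $1/L^*$ is $1/L_0+\sum_{t\ge2}1/L_t$, and $E[1/(L_1L^*)]<\infty$. Convexity and Jensen's inequality give

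$$H^2\le C\,E\Lambda\big(h^2/(L_1L^*)\big)\le C\Lambda(h^2).\qquad\blacksquare$$

Under Assumption 3, translate $f$ so that its support is $[0,L]$. Then $\kappa=f(0)f(L)$.

**Lemma 2.** Let Assumptions 1 and 3 hold. If $\kappa=0$, then $H^2(q,q(\cdot-h))\le C|h|^2$. If $\kappa>0$, then for small $\delta>0$ we can write $q=q_0+q_1$ with $q_0,q_1\ge0$ such that:

a) $0<\int q_1\le C\delta^2$;

b) $H^2(q_1,q_1(\cdot-h))\le C\Lambda(|h|^2)$ for $|h|\le\delta$;

c) $\sqrt{q_0}$ is Lipschitz and, as $\delta\to0$, uniformly in $h$,

$$4\int(h'\nabla\sqrt{q_0})^2\le\{2T\kappa|Mh|^2+o(1)|h|^2\}\log(1/\delta).$$

*Proof.* Define the gap $G(e)=L-\max_te_t+\min_te_t$. In the integral $q(e)=\int\varphi(c)\prod_tf(e_t-c)\,dc$, substitute $c=c_v=\min_te_t-vG(e)$. This gives $q=G_+A^2$, where

$$A(e)^2=\int_0^1\varphi(c_v)\prod_t\bar f(e_t-c_v)\,dv$$

and $\bar f$ extends $f$ by its endpoint values. The function $A$ is an $L_2(dv)$ norm of uniformly bounded, uniformly Lipschitz functions of $e$. So it is bounded and Lipschitz.

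The product contains the factors $\bar f(vG)$ and $\bar f(L-(1-v)G)$. If $\kappa=0$, it follows that $A\le C|G|$. Then $\sqrt q=A\sqrt{G_+}$ is Lipschitz with compact support, which proves the first claim.

Now let $\kappa>0$. The gap does not depend on the individual effect. With $F$ the distribution function of $f$, its density at $x\in[0,L]$ is

$$T(T-1)\int_0^xf(v)f(v+L-x)\{F(v+L-x)-F(v)\}^{T-2}dv=T(T-1)\kappa x+O(x^2).\tag{6}$$

Let $\vartheta=\frac\pi2\min\{G_+/\delta,1\}$, $q_0=q\sin^2\vartheta$ and $q_1=q\cos^2\vartheta$. Part a) follows from (6).

A shift by $|h|\le\delta$ changes $\cos\vartheta$ by at most $C|h|/\delta$, and only where $G\le3\delta$. Therefore

$$H(q_1,q_1(\cdot-h))\le H(q,q(\cdot-h))+C(|h|/\delta)\,P(G\le3\delta)^{1/2}.$$

Lemma 1 and (6) give b).

For c), the function $\sqrt{q_0}=A\sqrt{G_+}\sin\vartheta$ is Lipschitz, and almost everywhere

$$2\nabla\sqrt{q_0}=\sqrt q\,\frac{\nabla G}{G}1\{G>\delta\}+R,\qquad |R|\le C+C\delta^{-1/2}1\{0<G\le\delta\}.$$

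The remainder vanishes outside a fixed compact set, so $\int|R|^2\le C$. By exchangeability, the positions of the maximum and minimum of $e$ are uniform over ordered pairs and independent of $G$. Using (6),

$$E\Big[\frac{(h'\nabla G)^2}{G^2}1\{G>\delta\}\Big]=\sum_{t\ne t'}(h_t-h_{t'})^2\,\{\kappa\log(1/\delta)+O(1)\}.$$

The sum equals $2T|Mh|^2$, and Minkowski's inequality gives c). ∎

### 9.3 Proof of Theorem 1

If two laws of the sample are within $1/2$ in total variation and their values of $\beta_1$ differ by $b$, then every estimator errs by at least $b/2$ with probability at least $1/4$ under one of them.

Compare the reference point with $\beta_1=\beta_{1o}+b$ and $\rho=\rho_o-b$, keeping $\beta_2$ and $g_o$. In (5), only the second equation moves, by $bg_o(w_i)$. By Lemma 1, the squared Hellinger distance between the samples is at most $CN\Lambda(Cb^2)$. Taking $b=2cb_N$ with $c$ small proves i).

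If $\kappa_\omega=0$, Lemma 2 improves this bound to $CNb^2$. If $\kappa_u=0$, also replace $g_o$ by $\rho_og_o/(\rho_o-b)$. Then only the first equation moves, by $O(b)$, and the bound is again $CNb^2$. Taking $b=2cN^{-1/2}$ with $c$ small proves ii). ∎

### 9.4 Proof of Theorem 2

Fix $K>1$ and $\eta\in(0,1)$. Constants $C$ below do not depend on $K$ or $\eta$. Terms $o(1)$ refer to $N\to\infty$ with both fixed.

**Step 1 (the prior).** Let $\mu$ be the first column of $Q^{-1}$ divided by its first entry, and let $\phi(w)=(g_o(w),\tilde x')\mu$. Then $\mu_1=1$ and $E|M\phi(w_i)|^2=1/(Q^{-1})_{11}$. Put $\lambda_\omega=1/(\kappa_\omega S)$ and $\lambda_u=\rho_o/(\kappa_uS)$, so that

$$\lambda_\omega+\rho_o\lambda_u=1,\qquad \kappa_u\lambda_u^2+\kappa_\omega\lambda_\omega^2=1/S.\tag{7}$$

Let $m=\lceil N^{(1-2a)/d}\rceil$ and, in this proof only, $\delta=N^{-a}/\log^2N$. Then $N\delta^2/m^d\to0$ and $b_N=o(\delta)$.

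Divide $[0,1]^d$ into $m^d$ equal cubic cells. In cell $j$ place a rescaled copy $B_j$ of a fixed smooth bump with values in $[0,1]$. It is supported inside the cell and equals one on a *core* containing a fraction $1-\eta$ of the cell's volume.

Draw the $\theta_j$ and $\tau/K$ independently from $\varphi$. With $b=\tau b_N$ and $\xi_\theta=\delta\sum_j\theta_jB_j$, set

$$\beta=\beta_o+b\mu,\qquad\rho=\rho_o-b,\qquad g=g_o+b\lambda_u\phi+\xi_\theta .$$

For large $N$ these laws belong to $\mathcal P_N(\mathcal G_N)$. In the Hölder case this follows from $\|\xi_\theta\|_{C^s}=O(\delta m^s)=O(\log^{-2}N)$.

Subtract from both equations in (5) their known regression functions at the reference point. By (7), the data become the design and the $2N$ *blocks*

$$Y_i^\nu=k_\nu\xi_\theta(w_i)+b\lambda_\nu\phi(w_i)+e_i^\nu,\qquad k_u=1,\quad k_\omega=-\rho_o,\tag{8}$$

apart from an extra term $b(b\lambda_u\phi+\xi_\theta)(w_i)=O(|b|\delta)$ in $Y_i^\omega$. By Lemma 1, deleting this term changes the law of the data by $o(1)$ in total variation, uniformly in $\tau$. We work with (8).

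**Step 2 (edge blocks).** Use Lemma 2 to generate each $e_i^\nu$ in two stages. With probability $p_\nu=\int q_1\le C\delta^2$, label the block an *edge* block and draw from $q_1/p_\nu$. Otherwise draw from $q_0/(1-p_\nu)$. The labels are independent of each other, of the design and of $(\tau,\theta)$.

Block $(i,\nu)$ occupies the cells containing $w_{i1},\dots,w_{iT}$. Call it *exposed* if it shares a cell with a different block that is an edge block. Given $w_i$ and the block's own label, this has probability at most

$$C\delta^2+CN\delta^2/m^d=o(1).\tag{9}$$

The first term accounts for the other block of the same individual.

Call an edge block *isolated* if it is not exposed and its $T$ points lie in the cores of $T$ different cells. By (9) and Assumption 2, an edge block fails to be isolated with probability at most $C\eta+o(1)$.

**Step 3 (absorbing the isolated blocks).** Define a vector $v$, depending only on the design and labels, as follows. If cell $j$ contains the point $w_{it}$ of an isolated block $(i,\nu)$, set

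$$v_j=-\lambda_\nu\phi(w_{it})/(\delta k_\nu).$$

Otherwise set $v_j=0$. Isolation makes this unambiguous. Also $E|v|^2\le CN\delta^2\cdot\delta^{-2}=CN$.

Replace $\theta$ by $\theta+bv$ in (8). Given the design and labels, the squared Hellinger distance between the laws of these two vectors is at most $Cb^2|v|^2$. Its expectation is at most $CK^2/\log N$. Thus, for each $\tau$, the law of the data, with $\theta$ integrated out, changes by $o(1)$. The blocks are now

$$Y_i^\nu=k_\nu\xi_\theta(w_i)+b\,h_i^\nu+e_i^\nu,\qquad h_i^\nu=\lambda_\nu\phi(w_i)+k_\nu\xi_v(w_i).$$

Here $|h_i^\nu|\le C$ always. Isolated blocks have $h_i^\nu=0$. Blocks that are neither edge nor exposed have $h_i^\nu=\lambda_\nu\phi(w_i)$.

**Step 4 (the other edge blocks).** Set $h_i^\nu=0$ in the remaining edge blocks as well. Their expected number of type $\nu$ is at most $Np_\nu(C\eta+o(1))$. Given the design, labels and $\theta$, each costs at most $C\Lambda(Cb^2)/p_\nu$ in squared Hellinger distance, by Lemma 2b). The expected total is at most $CK^2\eta+o(1)$.

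Altogether, the resulting law of the data is within $CK\sqrt\eta+o(1)$ of the original one in total variation, uniformly in $\tau$.

**Step 5 (information).** In the resulting experiment, reveal the design, the labels and $\theta$. Their joint law does not depend on $\tau$, and neither does the conditional law of the edge blocks. By Lemma 2c), (9) and (7), the Fisher information for $\tau$ satisfies

$$I_N\le Nb_N^2\log(1/\delta)\Big\{2T\sum_\nu\kappa_\nu\lambda_\nu^2\,E|M\phi(w_i)|^2+o(1)\Big\}\longrightarrow\frac{2Ta}{S(Q^{-1})_{11}}=\frac a{\Sigma_{11}} .$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the expected Fisher information and the prior's information. It applies because the prior and the shifted densities have Lipschitz, compactly supported square roots. Hence every $\hat\tau$ has $E(\hat\tau-\tau)^2\ge1/(I_N+C/K^2)$ in this experiment.

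Given $\hat\beta_1$, let $\hat\tau$ be the projection of $(\hat\beta_1-\beta_{1o})/b_N$ on $[-K,K]$. Then $(\hat\tau-\tau)^2\le\min\{b_N^{-2}(\hat\beta_1-\beta_1)^2,4K^2\}$. Transferring this bounded loss back to the original experiment gives

$$\liminf_N\mathcal R_{N,4K^2}(\mathcal G_N)\ge\frac1{a/\Sigma_{11}+C/K^2}-CK^3\sqrt\eta .$$

Let $\eta\to0$ and then $K\to\infty$. ∎

### 9.5 Properties of the estimated score

From now on $r$, $\delta$ and $J$ are as in Section 5. Put $\ell=\log(1/\delta)$ and $\epsilon=N^{-1/2}/\log N=o(b_N)$. For a fixed constant $C_0$, call a random variable $\zeta$ *small* if

$$E\zeta^2\le C_0r^2,\qquad E[|\zeta|1\{|\zeta|>C_0r\}]\le C_0\epsilon .$$

Then $P(|\zeta|>C_0r)\le\epsilon/r$, which vanishes polynomially.

Let $e_1,e_2,e_3$ now be independent scalar draws from a density $f$ on $[0,L]$ that satisfies Assumption 3 with $\kappa>0$. Put $D=e_2-e_1$.

**Lemma 3.** Build $\Psi$ as in the Second Step from i.i.d. copies of $D+\zeta_0$, with $\zeta_0$ small and independent of $D$. Holding $\Psi$ fixed in all expectations, let $m_k(t)=E\Psi(D+t)^k$. If $\zeta,\zeta'$ are small and jointly independent of $(e_1,e_2,e_3)$, then:

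a) $\sup|\Psi|=O_p(1/(\delta\ell))$ and $\sup_{t\ne0}|m_1(t)/t|=O_p(1)$;

b) $E|m_1(\zeta)-\zeta|=O_p(\epsilon)$;

c) $E|2\kappa\ell\,m_2(\zeta)-1|=o_p(1)$;

d) $E|\Psi(e_2-e_1+\zeta)\Psi(e_3-e_1+\zeta')|=O_p(\ell^{-2})$.

These bounds are uniform over small variables.

*Proof.* The density $p$ of $D$ is even and Lipschitz. For $v\ge0$,

$$p(v)=\kappa(L-v)_++O\big((L-v)_+^2\big).\tag{10}$$

**Step 1 (the endpoint).** By (10), $P(|D+\zeta_0|>L)\le CE\zeta_0^2=o(r\delta)$. Since $P(|\zeta_0|>\sqrt{r\delta})\to0$, we also have $P(|D+\zeta_0|>L-C_1\sqrt{r\delta})\ge2r\delta$ for a large constant $C_1$. As $nr\delta\to\infty$, the Markov and Chebyshev inequalities give $|\hat L-L|\le C_1\sqrt{r\delta}=o(\delta)$ with probability tending to one. Condition on such an $\hat L$.

Write $G=\hat L-|v|$. Each $\psi_j$ is supported in $\hat L/2\le|v|\le\hat L+\delta$. For $0\le l\le J+1$ and $|t|\le C_0r$,

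$$|\psi_j^{(l)}(v)|\le C(\delta+|G|)^{-l-1},\qquad p(v-t)\le C(\delta+|G|).\tag{11}$$

The density of $D+\zeta_0$ obeys the second bound too, because $p$ is Lipschitz and $E|\zeta_0|\le Cr$.

**Step 2 (the linear system).** For odd $l,j\le J$ and $|t|\le C_0r$, let

$$A_{lj}(t)=\delta^{l-1}E\psi_j^{(l)}(D+t)=\delta^{l-1}\int_0^\infty\psi_j^{(l)}(v)\{p(v-t)+p(v+t)\}\,dv .$$

Insert (10), integrate its leading term by parts, and bound the remainder by (11). This gives

$$A_{1j}(t)=\kappa\sum_\pm\int_0^{L\pm t}\psi_j+O(1),\qquad A_{lj}(t)=\kappa\delta^{l-1}\sum_\pm\psi_j^{(l-2)}(L\pm t)+O(\delta)\quad(l\ge3).$$

The points $L\pm t$ are within $o(\delta)$ of $\hat L$. There $\psi_1$ vanishes and each other $\psi_j$ is a monomial. Hence, uniformly in $t$, separating index 1 from the rest,

$$A(t)=\begin{pmatrix}2\kappa\ell+O(1)&O(1)\\ o(1)&2\kappa I+o(1)\end{pmatrix}.$$

Let $\hat A_{lj}=\delta^{l-1}n^{-1}\sum_{S_4}\psi_j^{(l)}(\hat e_i)$ and $\bar\zeta_0=\zeta_01\{|\zeta_0|\le C_0r\}$. By (11), $\mathrm{Var}(\hat A_{lj})\le C/(n\delta^2)$. The densities of $D+\zeta_0$ and $D+\bar\zeta_0$ differ by at most $C\epsilon$, so $|E\hat A_{lj}-EA_{lj}(\bar\zeta_0)|\le C\epsilon/\delta$. Therefore

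$$\hat A=EA(\bar\zeta_0)+O_p(n^{-1/2}/\delta).\tag{12}$$

The remainder is $o_p(1)$. System (4) reads $\hat Ac=(1,0,\dots,0)'$. So it has a unique solution with probability tending to one, and

$$c_1=\frac{1+o_p(1)}{2\kappa\ell},\qquad c_j=o_p(1/\ell)\quad(j\ge3).\tag{13}$$

In particular $|\Psi(v)|\le O_p(1/\ell)(\delta+|G|)^{-1}$, which gives $\int|\Psi|=O_p(1)$ and $\int\Psi^2=O_p(1/(\delta\ell^2))$. Since $m_1(0)=0$ and $p$ is Lipschitz, a) follows.

**Step 3 (linearity).** The function $R(t)=m_1(t)-t$ is smooth and odd. Let $R_l=\sup_{|t|\le C_0r}|R^{(l)}(t)|$. For even $l$, $R^{(l)}(0)=0$. For odd $l\le J$, (4), (12) and (13) give $ER^{(l)}(\bar\zeta_0)=O_p(n^{-1/2}\delta^{-l})$. By the mean value theorem,

$$R_l\le2C_0r\,R_{l+1}+1\{l\text{ odd}\}\,O_p(n^{-1/2}\delta^{-l}),\qquad0\le l\le J.$$

Also $R_{J+1}=O_p(\delta^{-J})$ by (11). Iterating,

$$R_0=O_p\big(n^{-1/2}r/\delta+r(r/\delta)^J\big)=o_p(\epsilon),$$

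because $r/\delta=N^{-(a-a_1)}$ and $(r/\delta)^J\le1/N$. By a), the event $|\zeta|>C_0r$ contributes $O_p(\epsilon)$ to $E|R(\zeta)|$. This proves b).

**Step 4 (second moments).** For $|t|\le C_0r$, (10) and (11) give $E\psi_1(D+t)^2=2\kappa\ell+O(1)$ and $E\psi_j(D+t)^2=O(1)$ for $j\ge3$. By (13), $2\kappa\ell m_2(t)\to1$ in probability, uniformly over these $t$. For all $t$, $|m_2(t)-m_2(0)|\le C|t|\int\Psi^2$. So the event $|\zeta|>C_0r$ contributes $O_p(\epsilon/r+\epsilon/\delta)=o_p(1)$ to c).

For d), condition on $(e_1,\zeta,\zeta')$, which makes the two factors independent. If $|t|\le C_0r$, then $|\Psi(D+t)|\le O_p(1/\ell)/(L-|D|)$, and

$$E\big[(L-|D|)^{-1}\mid e_1\big]\le C\log(1+L/e_1)+C\log\big(1+L/(L-e_1)\big).$$

The right side is square integrable. Hence the event $\max\{|\zeta|,|\zeta'|\}\le C_0r$ contributes $O_p(\ell^{-2})$. On its complement each conditional mean is at most $\|f\|_\infty\int|\Psi|=O_p(1)$, and the complement has probability at most $2\epsilon/r$. ∎

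### 9.6 Proof of Theorem 3

**Step 1 (preliminary estimates).** Condition on $S_1$ and the event in Assumption 4. All within-transformed variables are bounded, and $Q_N=E[\hat Z_i'MX_i]\to Q$. The instruments are independent of the errors, so $\tilde\beta-\beta=O_p(n^{-1/2})$.

After division by $n$, the numerator and denominator of $\tilde\rho$ are within $O_p(n^{-1/2})$ of $\rho(T-1)\sigma_u^2$ and $(T-1)\sigma_u^2+E\bar\xi_i^2$. Thus $\tilde\rho-\rho=O_p(n^{-1/2}+r^2)$. Both estimation errors are $o_p(r)$.

Condition also on $S_2$, on the event that both errors are at most $r$. Then $\Delta\hat u_i=\Delta u_i+\Delta\xi_i$ and $\Delta\hat\omega_i=\Delta\omega_i+\Delta\zeta_i$, where

$$\zeta_i=X_i(\beta-\tilde\beta)+(\rho-\tilde\rho)u_i-\tilde\rho\xi_i .$$

The shift $\Delta\xi_i$ is a function of $w_i$, and $\Delta\zeta_i$ is a function of $(w_i,u_i)$. Both are bounded by $C(r+\bar\xi_i)$, so both are small. Lemma 3 applies to $\Psi_u$ and $\Psi_\omega$. Below, expectations are conditional on $S_1,\dots,S_4$.

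**Step 2 (mean).** By Lemma 3b) and $E[\hat Z_i'Mu_i]=0$,

$$EU_i=E[\hat Z_i'M(\zeta_i+\tilde\rho\xi_i)]+O_p(\epsilon)=Q_N(\beta-\tilde\beta)+O_p(\epsilon).$$

Since $\hat Q-Q_N=O_p(N^{-1/2})$,

$$\hat\beta-\beta=\hat Q^{-1}(\bar U-EU_i)+o_p(b_N).\tag{14}$$

**Step 3 (variance).** Expand $E[U_iU_i']$. There are three kinds of cross terms.

- Two scores from the same equation whose pairs share one period contribute $O_p(\ell^{-2})$, by Lemma 3d) and the oddness of $\Psi$.
- Two scores from the same equation with disjoint pairs are independent given $w_i$ (for $u$) or given $(w_i,u_i)$ (for $\omega$). They contribute $O_p(r^2)$ by Lemma 3a).
- Scores from different equations contribute $O_p(r)$. To see this, condition on $(w_i,u_i)$ and use Lemma 3a), 3c) and the Cauchy–Schwarz inequality.

Lemma 3c) handles the squared terms and gives

$$\ell\,E[U_iU_i']\xrightarrow{p}\frac{S}{2T^2}\sum_\Delta E[\Delta Z_i\Delta Z_i']=\frac S{2T}Q=Q\Sigma Q .$$

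Also $\ell|EU_i|^2=o_p(1)$.

**Step 4 (limit).** By Lemma 3a), $\sqrt{\ell/N}\sup|U_i|=O_p((N\delta^2\ell)^{-1/2})=o_p(1)$, so Lindeberg's condition holds. As $|S_0|/N\to1$, (14) gives $\sqrt{N\ell}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Sigma)$. Substituting $\ell=a_1\log N$ proves the first claim.

Each entry of the sample mean of $\ell U_iU_i'$ has conditional variance $O_p(1/(N\delta^2\ell))=o_p(1)$. This proves the claim about $\hat V$. ∎

### 9.7 Proof of Corollary 1 and of the claim in the Example

It suffices to give a learner that satisfies Assumption 4, for every exponent below $a$, uniformly over $\mathcal P_N(\mathcal G_N)$. Indeed, Theorem 3 holds along every sequence of laws and the loss is bounded and continuous. So it then gives $\limsup_N\mathcal R_{N,K}\le\Sigma_{11}/a_1$ for every $a_1<a$, and Theorem 2 supplies the matching bound.

For $\mathcal B_N(a)$, take $\hat g=g_o$. For $\mathcal H_N(s)$, split $S_1$ in halves and proceed as follows.

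**Step 1.** A fixed Hölder ball containing $\mathcal H_N(s)$ has an $n^{-a}$-net in the uniform norm of log-cardinality $O(n^{ad/s})=O(n^{1-2a})$ (Kolmogorov and Tikhomirov, 1959). On the first half, choose $\tilde g$ from this net by least squares of $x_{i2}-x_{i1}$ on $\tilde g(w_{i2})-\tilde g(w_{i1})$.

Each excess squared loss is bounded and has variance at most a constant times its mean. Bernstein's inequality and a union bound therefore give, for $h=\tilde g-g$,

$$E\{h(w_{i2})-h(w_{i1})\}^2=O_p(n^{-2a}).\tag{15}$$

The lower bound on the design density then yields $\int(h-\bar h)^2=O_p(n^{-2a})$, where $\bar h=\int h$.

**Step 2.** On the second half, use the bounded response $x_{i2}-x_{i1}+\tilde g(w_{i1})$. The conditional density of $w_{i1}$ given $w_{i2}$ is bounded. So the mean of this response given $w_{i2}=w$ is $g(w)+\bar h+O_p(n^{-a})$, uniformly in $w$.

As in Stone (1982), we smooth it by local polynomials. Partition $[0,1]^d$ into cubes with side of order $n^{-a/s}$, and fit a polynomial of degree $\lceil s\rceil-1$ by least squares in each. By Bernstein's inequality and a union bound, with probability tending to one every cube contains of order $n^{2a}$ points, and every rescaled Gram matrix has eigenvalues bounded away from zero.

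Each fitted value is then a weighted sum of $O(n^{2a})$ responses, with weights $O(n^{-2a})$ that reproduce polynomials. Its bias is $O_p(n^{-a})$. Hoeffding's inequality, applied to the coefficients in all cubes, bounds the noise by $O_p(n^{-a}\sqrt{\log n})$. Thus

$$\|\hat g-g-\bar h\|_\infty=O_p(n^{-a}\sqrt{\log n}).$$

The matrix $M$ removes the constant $\bar h$. This proves Corollary 1.

**The Example.** Bound (15) does not use the design density. With $s=1$ and $d=2$ it equals $O_p(n^{-1/2})$. In the design of AM, $h(w_{i2})-h(w_{i1})$ is a uniformly bounded and Lipschitz function $F$ of five independent uniform variables. On a ball of radius proportional to $\|F\|_\infty$ around a maximizer of $|F|$, we have $|F|\ge\|F\|_\infty/2$. Hence $\|F\|_\infty^7\le CEF^2$, and $\tilde g$ satisfies Assumption 4 for every $a<1/14$. ∎

### 9.8 Proof of Proposition 1

The stated condition is equivalent to $c_N/b_N\to\infty$.

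**Necessity.** Suppose $c_N\le Cb_N$ along a subsequence. Compare $(\beta_1,\rho)=(0,0)$ with $(b,-b)$ for a fixed small $b>0$. By (5) and Lemma 1, the squared Hellinger distance between the samples is at most $CN\Lambda(Cb^2b_N^2)\le Cb^2+o(1)$. The two-point argument of Subsection 9.3 excludes consistency.

**Sufficiency.** Let $\tilde\gamma$ be the within least squares slope of $y$ on $x$ in $S_2$. By (5), $\tilde\gamma-\gamma=O_p(n^{-1/2})$. We have

$$\Delta x_i=\Delta u_i+c_N\Delta\phi(w_i),$$

$$\Delta(y_i-\tilde\gamma x_i)=\Delta\omega_i+(\beta_1-\tilde\gamma)c_N\Delta\phi(w_i)+(\gamma-\tilde\gamma)\Delta u_i .$$

Take $a=1/4$, $a_1=1/8$ and $J=9$. With probability tending to one, the terms added to $\Delta u_i$ and $\Delta\omega_i$ are small. Build $\Psi_u$ and $\Psi_\omega$ from these two residuals. Let $W_u$ and $W_\omega$ be the averages over $S_0$ of $T^{-1}\sum_\Delta\Delta\phi(w_i)\Psi_\nu(\cdot)$, evaluated at the respective residuals.

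By Lemma 3b), 3c) and Chebyshev's inequality, uniformly over the parameters,

$$W_u=c_NE|M\phi(w_i)|^2+O_p(b_N),\qquad W_\omega=(\beta_1-\tilde\gamma)c_NE|M\phi(w_i)|^2+O_p(b_N).$$

Hence $\tilde\gamma+W_\omega/W_u=\beta_1+O_p(b_N/c_N)$, which is consistent. ∎
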